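# Consistent Query Answering in Chased Tables: Keys Admit No Dichotomy Unless E = NE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent and Spyratos give semantics to an inconsistent table with nulls by chasing it with its functional dependencies past every violation. They define repairs as the maximal consistent subsets of the chased table, and they state that the answers common to all repairs can be computed in polynomial time. We show that their algorithm is incorrect, and we study the complexity of the problem. We consider *independent* queries, that is, projections whose selection condition, if any, is a conjunction of conditions on single attributes.

Our contributions are as follows. (a) With key dependencies only, and a projection on one attribute, the problem encodes every first-order spectrum. (b) For keys and independent queries the problem is never coNP-hard unless P = NP, and it is always in P if and only if E = NE. If E ≠ NE, one fixed set of keys and one fixed projection give a problem that is neither in P nor coNP-complete. (c) Unconditionally, no polynomial of fixed degree bounds the data complexity for all sets of keys, and the combined complexity is coNEXP-complete. (d) Acyclic dependencies obey a dichotomy, decided by a syntactic test: either all independent queries are in P, or the projection on an attribute occurring in no dependency is coNP-complete.

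**Keywords:** Inconsistent database · Functional dependency · Chase · Consistent query answering · Dichotomy · First-order spectrum

## 1 Introduction

A table assembled from several sources usually has missing values and violates some of its functional dependencies. In the approach of Laurent and Spyratos [14], the dependencies are still used to derive tuples from such a table. The result is a *chased table*, which can then be repaired and queried.

As an example, suppose that employees ($A$) and badges ($B$) should correspond one to one, so that $A\to B$ and $B\to A$. Merging three records gives the table $D$ of Figure 1. The first row has badge $b$, so it inherits the employee $a'$. It has employee $a$, so it also inherits the badge $b'$. Hence $a'b'$ is derived, and the chased table $D^*$ is a Cartesian product.

| $D$ | $D^*$ | first repair | second repair |
|---|---|---|---|
| $ab,\ a'b,\ ab'$ | $ab,\ a'b,\ ab',\ a'b'$ | $ab,\ a'b'$ | $a'b,\ ab'$ |

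*Figure 1. A table, its chased version and the two repairs*

Both employees occur in both repairs, so both are *consistent answers* to SELECT $A$. If we add a row $a''b$, three employees compete for two badges, and none of them is a consistent answer. The chase has erased the pattern of the conflicts, and the answer depends only on a comparison between two numbers.

One may hope that the chase always simplifies matters in this way. Indeed, [14, Proposition 8] states that one scan of the chased table finds the consistent answers, for all dependencies and all queries. That scan is not correct (Example 1 below). This leaves open whether another polynomial algorithm exists. If none does, one would expect a *dichotomy* separating the polynomial cases from the coNP-complete ones, as in other parts of consistent query answering.

We show that, under a standard assumption, both expectations fail already for keys. With keys and independent queries, the answer always depends on cardinalities only, which rules out coNP-hardness unless P = NP. But the property of these cardinalities that has to be tested can encode an arbitrary nondeterministic computation.

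Let E and NE denote deterministic and nondeterministic time $2^{O(n)}$. The assumption E ≠ NE follows from EXP ≠ NEXP. Our results are the following.

1. Every first-order spectrum is encoded by a fixed set of keys and a projection on one attribute, on tables without nulls (Theorem 1).
2. For keys and independent queries, consistent query answering is not coNP-hard unless P = NP. One fixed set of keys, with one fixed projection, gives a problem that is in P if and only if E = NE (Theorem 2).
3. Without any assumption, the data complexity for keys exceeds every fixed polynomial as the keys vary, and the combined complexity is coNEXP-complete (Theorem 3).
4. For acyclic dependencies without a pattern that we call a *fork*, a simple test answers every independent query. With a fork, the projection on an attribute occurring in no dependency is coNP-complete (Theorem 4).

Throughout, the chased table is the set of maximal tuples implied by the semantics of [14]. The tuple-by-tuple algorithm proposed there can miss some of these tuples. We show that the failure of the dichotomy persists for the output of that algorithm.

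Section 2 recalls the model. Section 3 translates first-order sentences into keys. Section 4 reviews related work and proves the complexity results, and Section 5 concludes. The lemmas are proved in the appendices.

## 2 The Model

### 2.1 Tables and their Semantics

We follow [14]. A *universe* $U$ is a finite set of attributes. The domain of each attribute is its own copy of $\mathbb N$. A *tuple* $t$ is a partial function on $U$, and the set on which it is defined is its *schema* $sch(t)$. Elsewhere $t$ is *null*. A restriction $t.X$ of $t$ is a *sub-tuple* of $t$. A *table* is a finite set of tuples. Unions of attribute sets are written by concatenation.

Let $\Delta=(D,\mathcal{FD})$, where $D$ is a table and $\mathcal{FD}$ is a set of dependencies $X\to A$ with $X\neq\emptyset$ and $A\notin X$. Let $\mu$ map each constant to a set of integers, and let $\mu(t)$ be the intersection of the sets assigned to the values of $t$. Then $\mu$ *satisfies* $\Delta$ if:

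- $\mu(t)\ne\emptyset$ for all $t\in D$;
- for every $X\to A$ in $\mathcal{FD}$, every tuple $x$ over $X$ and every $A$-value $a$, the condition $\mu(x)\cap\mu(a)\neq\emptyset$ implies $\mu(x)\subseteq\mu(a)$.

**Definition 1.** A tuple $t$ is *potentially true* if $\mu(t)\neq\emptyset$ for every $\mu$ satisfying $\Delta$. The *chased table* $D^*$ is the set of potentially true tuples that are maximal for the sub-tuple order.

### 2.2 The Structure of the Chased Table

The table $D^*$ has a compact description, which is essentially the output of the m-Chase of [15,16].

A *box* $\sigma$ assigns a finite set of values $\sigma(A)$ to each attribute. Its schema $sch(\sigma)$ is the set of attributes with $\sigma(A)\ne\emptyset$. Its *tuples* are the elements of $\prod_{A\in sch(\sigma)}\sigma(A)$. Two boxes $\sigma,\tau$ *meet on* $X$ if $\sigma(B)\cap\tau(B)\neq\emptyset$ for all $B\in X$.

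Start with one box $\sigma_t$ for each $t\in D$, having $t$ as its only tuple. Whenever two boxes meet on $X$ and $X\to A$ is in $\mathcal{FD}$, replace both of their $A$-sets by the union of these sets. This process stabilizes in time polynomial in the size of $\Delta$. The resulting boxes are the *final* boxes. Those that are maximal for componentwise inclusion are the *maximal* boxes, where equal boxes are identified.

**Lemma 1.** *Let $\sigma$ and $\tau$ be final boxes.*

1. *If they meet on $X$ and $X\to A$ is in $\mathcal{FD}$, then $\sigma(A)=\tau(A)$.*
2. *If $|\sigma(A)|\geq2$, then $\mathcal{FD}$ contains some $X\to A$ with $X\subseteq sch(\sigma)$.*
3. *$D^*$ is the disjoint union of the sets of tuples of the maximal boxes.*

*Proof.* See Appendix A. □

### 2.3 Repairs and Queries

Two tuples *conflict* if, for some $X\to A$ in $\mathcal{FD}$, both are defined over $XA$, they agree on $X$, and they differ on $A$.

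A query has the form $Q$: SELECT $X$ [WHERE $\Gamma$]. We assume that conditions can be evaluated in polynomial time. A *witness* for a tuple $x$ over $X$ is a tuple $t$ that satisfies $\Gamma$ and has $t.X=x$.

**Definition 2** ([14, Section 6.3]). A *repair* is a maximal conflict-free subset of $D^*$. A tuple $x$ is a *consistent answer* to $Q$ if every repair contains a witness for $x$.

The set of consistent answers is written $ans^\uparrow_\Delta(Q)$ in [14]. For fixed $U$, $\mathcal{FD}$ and $Q$, we write $\mathrm{CQA}(\mathcal{FD},Q)$ for the problem of deciding, given $D$ and $x$, whether $x$ is a consistent answer. It is in coNP, since $|D^*|\le(|D|+1)^{|U|}$. Hardness always refers to polynomial-time many-one reductions.

As in [16], $Q$ is *independent* if $\Gamma$ is absent or is a conjunction of conditions that each involve one attribute. Given such a query and $x$, each possible entry of a column (a value or null) is either *accepted* or *rejected*. A tuple is a witness exactly when all its entries are accepted. Whether null is accepted in a column depends only on $Q$.

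**Example 1.** Algorithm 6 of [14] returns the projection of a tuple unless the tuple takes part in a violation of a dependency whose right-hand side is selected. It errs in both directions.

- Take as input the four tuples of $D^*$ in Figure 1. For SELECT $A$ the algorithm returns nothing, although $a$ and $a'$ are consistent answers.
- Let $U=ABCG$ and $\mathcal{FD}=\{A\to C,B\to C\}$. Let $D=D^*=\{abc,\ abc',\ a'b'c,\ a'b'c',\ ab'cg,\ ab'c'g\}$. For SELECT $G$ the algorithm returns $g$, although $\{abc,a'b'c'\}$ is a repair. □

**Definition 3.** A *key set* is a set of dependencies of the form
$$\{K\to A\mid K\in\mathcal K,\ A\in U_0\setminus K\},$$
where $U_0\subseteq U$ and $\mathcal K$ is a family of nonempty subsets of $U_0$, called *keys*.

Our lower bounds for key sets have $U_0=U$, so they concern schemas in Boyce–Codd normal form. Our upper bounds also allow attributes outside $U_0$.

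## 3 From Sentences to Keys

The *spectrum* of a relational first-order sentence with equality is the set of cardinalities of its finite models. This section proves the following theorem. We write $Q_0$ for the query SELECT $A_0$, where $A_0$ is a distinguished attribute.

**Theorem 1.** *For every relational first-order sentence $\varphi$ there are a universe $U$, a key set $\mathcal{FD}_\varphi$ with $U_0=U$, and tables $D_n$ ($n\ge1$) without nulls, such that*
$$\varphi\text{ has a model of size }n\iff 0\text{ is not a consistent answer to }Q_0\text{ in }(D_n,\mathcal{FD}_\varphi).$$
*The key set and the table are computable in time polynomial in $|\varphi|+n$. For fixed $\varphi$, the table $D_n$ has $O(n)$ rows and is computable in time $O(n^2)$.*

The difficulty is that a key can only force two rows to differ, whereas simulating a sentence requires different rows to carry the same information. We obtain such agreement from the maximality of repairs, through a counting argument.

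In this section each attribute $A$ has a *size* $n_A\geq1$ and takes its values in $[n_A]=\{0,\dots,n_A-1\}$. For a set $Z$ of attributes, $[Z]$ denotes $\prod_{A\in Z}[n_A]$. An *affine term* is an expression $an+b$, with integer coefficients, that is positive for all $n\ge1$.

### 3.1 Tables with Bounded Domains

We first allow dependencies that are not keys.

**Definition 4.** A *specification* consists of a set $V$ of attributes with sizes, a subset $V_0$ of *sources*, and dependencies $Z_j\to T_j$ for $1\le j\le q$. Here $q\geq1$, and $Z_j$ and $T_j$ are disjoint nonempty subsets of $V$. Attributes outside $V_0$ have size at least 2.

A *solution* is a subset of $[V]$ that contains exactly one extension of each tuple of $[V_0]$ and satisfies the dependencies in the usual relational sense.

**Lemma 2.** *From $\varphi$ one can compute in polynomial time a specification whose sizes are among $2$, $4$, $n$, $2n+2$ and $4n-2$, and which, for each $n\geq1$, has a solution if and only if $\varphi$ has a model of size $n$.*

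*Proof.* See Appendix B. □

The proof stores information in the three ways of splitting a four-element set into two pairs. This device is the basis of the switches used by Li [18] in network coding.

### 3.2 Guessing Games

Maximality says that every tuple outside a repair conflicts with some tuple inside it. The following variant of hat guessing [5] has a winning condition of the same form.

**Definition 5.** A *game* consists of a set $V$ of attributes with sizes and a finite set of players. Player $i$ *sees* a set $Z_i\subseteq V$, has a nonempty *target* $T_i\subseteq V\setminus Z_i$, and has a *budget* $g_i$ with $1\le g_i\le|[T_i]|$. We put $Y_i=Z_iT_i$ and $\rho_i=g_i\,|[Z_i]|$.

A *strategy* gives each player a set $R_i\subseteq[Y_i]$ containing at most $g_i$ extensions of each $z\in[Z_i]$. These are the player's *guesses* on seeing $z$. Player $i$ is *right* on an assignment $y\in[V]$ if $y.Y_i\in R_i$. The strategy is *winning* if on every assignment some player is right.

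A strategy is *full* if each player always makes exactly $g_i$ guesses, so that $|R_i|=\rho_i$. A winning strategy can always be enlarged to a full one.

A solution must satisfy all dependencies, while a strategy needs only one player to be right. The next lemma bridges this gap by leaving the players no guess to waste.

**Lemma 3.** *From a specification with $q$ dependencies one can compute in polynomial time a game that has a winning strategy if and only if the specification has a solution. The game has the attributes of the specification and $q$ further attributes of size $q$. Its budgets are $1$ or of the form $n_A-1$. The sets $Z_i$ and $T_i$ do not depend on the sizes.*

*Proof.* See Appendix C. □

We shall store all the sets $R_i$ as projections of one table. This requires them to be compatible in the following sense.

**Definition 6.** A full strategy is *$N$-balanced* if there is a list of $N$ assignments, with repetitions allowed, such that for every player $i$ each element of $R_i$ is the $Y_i$-projection of exactly $N/\rho_i$ members of the list.

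In particular, every player is right on every member of the list.

**Example 2.** Let $A$ and $B$ have size 2. One player sees $A$ and has one guess for $B$. The other sees $B$ and has one guess for $A$. The strategy $R_1=\{00,11\}$, $R_2=\{01,10\}$ is winning. In any winning strategy $R_1$ and $R_2$ are disjoint, so no winning strategy is balanced. □

The games of Lemma 3 rely on the same kind of disjointness. We therefore modify them, so that each player works with a privately shifted copy of its strategy. Additional players make sure that the team wins whenever the shifts disagree.

Given a game $\mathcal G$ over $V$, put $m_A=3n_A$ and extend $\mathcal G$ to a game $\mathcal G'$ as follows.

- For each $A\in V$, add an attribute $\hat A$ of size $m_A$.
- For each player $i$ of $\mathcal G$ and each $A\in Y_i$, add attributes $A^i_1$ and $A^i_2$ of size $m_A$, and two *link players* with budget $m_A-1$. The first sees $\hat A$ and has target $A^i_1$. The second sees $A^i_1$ and has target $A^i_2$.
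- Player $i$ keeps its target and its budget. It now also sees $A^i_2$ for every $A\in Y_i$.

With $i$ ranging over the players of $\mathcal G$, and $\rho_i$ computed in $\mathcal G$, let
$$N_0=\prod_{A\in V}n_Am_A\ \cdot\ \prod_i\Big(\rho_i\prod_{A\in Y_i}3(m_A-1)(m_A-2)\Big).\tag{1}$$

**Lemma 4.** *If $\mathcal G'$ has a winning strategy, then so does $\mathcal G$. If $\mathcal G$ has a winning strategy, then $\mathcal G'$ has an $N_0$-balanced winning strategy.*

*Proof.* See Appendix D. □

### 3.3 Strategies as Repairs

Consider a game over $V$ with at least two players, in which no attribute belongs to every $Y_i$. Let $N$ be a positive common multiple of the numbers $\rho_i$. Form a universe $U$ by adding to $V$:

- an attribute $A_0$ of size 2;
- for each player $i$, an attribute $W_i$ of size $g_i$;
- for each player $i$, a nonempty set $J_i$ of new attributes with $|[J_i]|=N/\rho_i$.

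Take $U_0=U$, with two keys for each player:
$$K_i=Z_i\,T_i\,J_i\qquad\text{and}\qquad L_i=A_0\,Z_i\,J_i\,W_i.$$
Let $D$ consist of the tuples of $[U]$ that have at most one nonzero value.

In a repair that avoids the $A_0$-value 0, the key $L_i$ enforces the budget of player $i$. Only the keys $K_i$ can then exclude the tuples with $A_0$-value 0, and this enforces the winning condition.

**Lemma 5.** *In this construction $D^*=[U]$, and the following hold.*

1. *If some repair avoids the $A_0$-value $0$, then the game has a winning strategy.*
2. *If the game has an $N$-balanced winning strategy, then some repair avoids the $A_0$-value $0$.*

*Proof.* See Appendix E. □

*Proof of Theorem 1.* Lemmas 2 and 3 give a game $\mathcal G$ that has a winning strategy exactly when $\varphi$ has a model of size $n$. Form $\mathcal G'$, and write $\rho'_j$ for the numbers $\rho_j$ of its players. Link players that belong to different attributes of $\mathcal G$ involve disjoint sets of attributes. So the construction above applies to $\mathcal G'$, and we take $N=N_0\prod_j\rho'_j$.

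An $N_0$-balanced strategy is also $N$-balanced, by repeating the list. Lemmas 4 and 5 therefore give the stated equivalence.

All sizes and budgets in $\mathcal G$ and $\mathcal G'$ are affine terms. By (1), the number $N/\rho'_i=N_0\prod_{j\neq i}\rho'_j$ is thus an explicit product of affine terms. The number of these terms and their coefficients are polynomially bounded in $|\varphi|$. Let $J_i$ have one attribute for each term.

The universe and the keys now depend only on $\varphi$, and every attribute size is an affine term. The table $D_n$ has $1+\sum_{A\in U}(n_A-1)$ rows. The size and time bounds follow. □

We note for later use that $\mathcal{FD}_\varphi$ has three pairwise disjoint keys. It suffices to take the keys $K_i$ of link players belonging to three different attributes of $\mathcal G$.

## 4 Consistent Query Answering

### 4.1 Related Work

Repairs and consistent answers were introduced by Arenas, Bertossi and Chomicki [1]. For repairs of the stored database, coNP-hard cases under functional dependencies are given in [6]. Koutris and Wijsen [12] proved a dichotomy for self-join-free conjunctive queries under primary keys. Fontaine [9] and Lutz and Wolter [19] related broader classifications to dichotomies for constraint satisfaction. These works do not chase the database before repairing it.

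The closest work is that of Laurent and Spyratos. After [14], they gave polynomial algorithms for a semantics without repairs [15]. In [16] they compute exact consistent answers for star schemas with independent conditions, and they point to the difficulties raised by cyclic dependencies. The repairs of [16] are defined differently, as they must retain as many non-conflicting sub-tuples as possible. Our results concern the repairs of [14]. We know of no earlier lower bound or classification for them.

A *tally NP set* is a set of positive integers that is in NP when integers are written in unary. We use two classical facts about such sets.

- They are exactly the first-order spectra (Jones and Selman [11], Fagin [8]; see the survey [7]).
- They are all in P if and only if E = NE (Book [4]).

Problems with unary inputs also arise for symmetric probabilistic databases [3]. There the symmetry is assumed of the input, whereas here the chase produces it from an arbitrary table. Li [18] simulates Turing machines by network codes in which some alphabets have fixed sizes, and Riis [21] relates network coding to guessing games. Lemmas 2 and 3 are in the spirit of these two works.

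### 4.2 The Case of Keys

We first prove a converse to Theorem 1.

**Proposition 1.** *Let $\mathcal{FD}$ be a key set and $Q$ an independent query. There are a tally NP set $\mathcal S$ and a polynomial-time algorithm mapping $(D,x)$ to a list of integers in unary, such that $x$ is not a consistent answer if and only if all these integers are in $\mathcal S$.*

*Proof.* Suppose that a tuple of a maximal box $\sigma$ conflicts with a tuple of a maximal box $\tau$. We claim that $\sigma$ and $\tau$ coincide on $U_0$.

The two boxes meet on a key $K$, so they coincide on $U_0\setminus K$ by Lemma 1(1). Hence they have the same schema within $U_0$, and they meet on all of it. Let $B\in K$. If $\sigma(B)$ or $\tau(B)$ has at least two elements, Lemma 1(2) gives a dependency $K'\to B$ with $K'$ inside that schema. Then $\sigma(B)=\tau(B)$ by Lemma 1(1). Otherwise both sets are the same singleton. This proves the claim.

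Group the maximal boxes by their restriction $\beta$ to $U_0$. There is no conflict between groups, so a repair is obtained by repairing each group separately.

By Lemma 1(2), a box has at most one value on each attribute outside $U_0$. The tuples of a group are therefore all the combinations $rs$, where $r$ is a tuple of $\beta$ and $s$ ranges over a set of partial tuples on $U\setminus U_0$. Conflicts depend only on $r$. So a repair of the group chooses a maximal conflict-free set $R$ of tuples of $\beta$, and combines it with every $s$.

If each $s$ has a rejected entry outside $U_0$, the group contains no witness and we discard it. Otherwise the group has a repair without witnesses if and only if $R$ can be chosen so that each of its tuples has a rejected entry in $U_0$.

This last property is invariant under renaming values in a way that preserves acceptance. It therefore depends only on the numbers of accepted and of rejected values in $\beta(A)$, for $A\in U_0$. These are $2|U_0|$ numbers bounded by $|D|$. Encode them as one positive integer by iterating a polynomial pairing function, and let $\mathcal S$ be the set of codes for which $R$ exists.

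A box with a given code has polynomially many tuples, so $R$ can be guessed and checked in polynomial time. Thus $\mathcal S$ is a tally NP set. The algorithm outputs the codes of the remaining groups. □

**Theorem 2.**

1. *If $\mathrm{CQA}(\mathcal{FD},Q)$ is coNP-hard for some key set $\mathcal{FD}$ and some independent query $Q$, then P = NP.*
2. *There is a fixed key set $\mathcal{FD}_0$ for which the following are equivalent:*
   - *(i) $\mathrm{CQA}(\mathcal{FD},Q)$ is in P for every key set and every independent query;*
   - *(ii) $\mathrm{CQA}(\mathcal{FD}_0,Q_0)$ is in P or is coNP-complete;*
   - *(iii) $\mathrm{CQA}(\mathcal{FD}_0,Q_0)$ is in P;*
   - *(iv) E = NE.*

*Proof.* (1) By Proposition 1, every NP problem would reduce conjunctively to a tally set. This is known to imply P = NP [2]. We include the short argument, which uses the left sets of [20].

Consider the NP problem of deciding whether a propositional formula $F$ has a satisfying assignment that is lexicographically at least $w$. By hypothesis we can compute in polynomial time a set $f(w)$ of positive integers, bounded by a polynomial $p(|F|)$, such that the answer is yes exactly when $f(w)\subseteq\mathcal S$.

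Suppose that $F$ is satisfiable, and let $w^*$ be its greatest satisfying assignment. We maintain a list of prefixes of equal length that contains the prefix of $w^*$. At each step, extend every prefix by one bit in both ways. Sort the results and pad them with zeros, obtaining $w_1<\dots<w_r$.

If the $j$-th prefix is that of $w^*$ and $j<r$, then $f(w_1),\dots,f(w_j)$ are included in $\mathcal S$ and $f(w_{j+1})$ is not. We may therefore delete every prefix whose index $j<r$ satisfies
$$f(w_{j+1})\subseteq f(w_1)\cup\dots\cup f(w_j).$$
The union grows at each surviving index $j<r$, so at most $p(|F|)+1$ prefixes survive. Testing the final list decides satisfiability in polynomial time.

(2) Let $\mathcal S_0$ be the set of codes $\langle e,n,t\rangle$, under a polynomial pairing function, such that the $e$-th nondeterministic Turing machine accepts $1^n$ within $t$ steps. This is a tally NP set. Every tally NP set reduces to it by a map $n\mapsto\langle e,n,p(n)\rangle$ with $p$ a polynomial. Let $\varphi_0$ have spectrum $\mathcal S_0$, and put $\mathcal{FD}_0=\mathcal{FD}_{\varphi_0}$.

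Clearly (i) implies (ii). If the problem in (ii) is coNP-complete, then P = NP by part (1), so it is in P. Hence (ii) implies (iii). By Theorem 1, (iii) puts $\mathcal S_0$ in P, and with it every tally NP set, which gives (iv). Finally, (iv) puts every tally NP set in P, and Proposition 1 gives (i). □

So if E ≠ NE, the problem $\mathrm{CQA}(\mathcal{FD}_0,Q_0)$ is coNP-intermediate. Unlike the intermediate problems of Ladner [13], it is not built by diagonalization.

Theorem 1 and Proposition 1 also show that this problem is in NP if and only if the complement of every spectrum is a spectrum. Whether that holds is Asser's problem [7].

Theorem 1 also yields lower bounds that need no assumption.

**Theorem 3.**

1. *For every $k\geq1$ there is a key set $\mathcal{FD}$ such that $\mathrm{CQA}(\mathcal{FD},Q_0)$ cannot be decided in deterministic time $O(\ell^k)$, where $\ell$ is the input length.*
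2. *When the universe and the key set are part of the input, deciding consistent answers to $Q_0$ is coNEXP-complete.*

*Both lower bounds hold for tables without nulls.*

*Proof.* (1) Apply the time hierarchy theorem to integers written in binary. It gives a set of positive integers whose unary form is decidable in polynomial time but not in time $O(n^{2k})$. This set is the spectrum of some $\varphi$. The table $D_n$ is built in time $O(n^2)$. An $O(\ell^k)$ algorithm for $\mathcal{FD}_\varphi$ would therefore decide the set in time $O(n^{2k})$.

(2) The table $D^*$ has at most exponential size. A repair without witnesses can thus be guessed and checked in exponential time.

For hardness, satisfiability of relational $\exists^*\forall^*$ sentences without equality is NEXP-complete [17]. Such a sentence with $p$ existential quantifiers is satisfiable if and only if it has a model of size $p+1$. Indeed, one can restrict a model to the existential witnesses, or to one element if $p=0$, and then duplicate elements. Now apply Theorem 1 with $n=p+1$. □

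For repairs of the stored table, the problem in part (2) is in coNP. The jump in complexity is thus caused by the chase.

### 4.3 The Case of Acyclic Dependencies

Draw an arc from $B$ to $A$ whenever $B\in X$ for some $X\to A$ in $\mathcal{FD}$. We call $\mathcal{FD}$ *acyclic* if this graph has no directed cycle. For $Y\subseteq S\subseteq U$, let $cl_S(Y)$ be the closure of $Y$ under those dependencies of $\mathcal{FD}$ whose attributes all lie in $S$.

**Definition 7.** Two dependencies $Y\to C$ and $Z\to C$ of $\mathcal{FD}$ form a *fork* if there is no $W\to C$ in $\mathcal{FD}$ with $W\subseteq cl_{YZ}(Y)\cap cl_{YZ}(Z)$.

Forks can be detected in polynomial time.

**Example 3.** The set $\{A\to C,B\to C\}$ has a fork, which disappears when $A\to B$ is added. There is no fork if every attribute is the right-hand side of at most one dependency, as in a star schema. □

**Theorem 4.** *Let $\mathcal{FD}$ be acyclic.*

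1. *Suppose that $\mathcal{FD}$ has no fork and that $Q$ is independent. Then $x$ is a consistent answer if and only if some maximal box contains only witnesses for $x$. This can be tested in polynomial time, even if $\mathcal{FD}$ and $Q$ are part of the input.*
2. *Suppose that $\mathcal{FD}$ has a fork and that the attribute $A_0\in U$ occurs in no dependency. Then $\mathrm{CQA}(\mathcal{FD},Q_0)$ is coNP-complete.*

*Proof.* (1) Order the attributes topologically. We first show that every repair $R$ contains exactly one tuple of every maximal box $\sigma$.

Take two distinct tuples of $\sigma$, and the first attribute on which they differ. By Lemma 1(2) they conflict on that attribute. So $R$ contains at most one tuple of $\sigma$.

We now build a tuple $t$ of $\sigma$, one attribute at a time, keeping it free of conflicts with $R$. Let $C$ be the next attribute of $sch(\sigma)$. By the choice of the order, defining $t.C$ can create a conflict only through a dependency with right-hand side $C$.

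Say that $r\in R$ *constrains* $C$ through $Y\to C$ if $r$ is defined on $C$ and $r.Y=t.Y$, both being defined. The box of $r$ then meets $\sigma$ on $Y$, so $r.C\in\sigma(C)$.

Suppose that $r$ and $s$ constrain $C$ through $Y\to C$ and $Z\to C$ respectively. Then $t$ is already defined on $YZ$. We claim that $r$ agrees with $t$ on $cl_{YZ}(Y)$. Indeed, let $W\to B$ lie inside $YZ$, with $r.W=t.W$. By Lemma 1(1), $r$ is defined on $B$. Since $r$ and $t$ do not conflict, $r.B=t.B$. The claim follows by induction.

Likewise $s$ agrees with $t$ on $cl_{YZ}(Z)$. As there is no fork, $r$ and $s$ agree on the left-hand side of a dependency with right-hand side $C$. Hence $r.C=s.C$.

We give $t.C$ this common value, or any value of $\sigma(C)$ if no tuple constrains $C$. At the end, $t\in R$ by maximality.

It follows that a box containing only witnesses makes $x$ a consistent answer. Conversely, suppose that every maximal box contains a non-witness. Order the values in each column with the rejected values first. Let $t_\sigma$ take the least value in every nonempty component of $\sigma$. Then no $t_\sigma$ is a witness. By Lemma 1(1), these tuples are pairwise free of conflicts. They form a repair, since they include one tuple of every maximal box. So $x$ is not a consistent answer.

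The condition on a box can be checked column by column, which gives the time bound.

(2) We reduce 3-colourability to the complement of the problem. Let $Y\to C$ and $Z\to C$ form a fork. Put $S=YZ$, $P=cl_S(Y)$ and $P'=cl_S(Z)$. Then $P\cup P'=S$. Neither of $P$ and $P'$ includes the other, since otherwise $P\cap P'$ would include $Y$ or $Z$.

Take a simple graph whose vertices are integers. For vertices $u,v$ and $c\in[3]$, let $t(u,v,c)$ be the tuple over $SC$ with value
$$0\text{ on }P\cap P',\qquad u\text{ on }P\setminus P',\qquad v\text{ on }P'\setminus P,\qquad c\text{ on }C.$$
For every $c\in[3]$, the table $D$ contains:

- the *vertex tuple* $t(v,v,c)$, for each vertex $v$;
- the *edge tuple* $t(u,v,c)$, extended with $A_0$-value 0, for each edge $\{u,v\}$ with $u<v$.

Within $S$, two of these tuples agree exactly on $S$, on $P$, on $P'$ or on $P\cap P'$. Each of these sets is closed under the dependencies inside $S$. By acyclicity, no dependency with right-hand side in $S$ has $C$ on its left. The chase therefore only collects the three values of $c$ into one box, and $D^*=D$. By the fork condition, two tuples conflict exactly when they have different values of $c$ and have the same $u$ or the same $v$.

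A repair without witnesses for 0 consists of vertex tuples. By maximality it has exactly one tuple $t(v,v,\chi(v))$ for each vertex $v$. Such a set conflicts with all three tuples of the edge $\{u,v\}$ if and only if $\chi(u)\ne\chi(v)$. Hence it is a repair if and only if $\chi$ is a proper colouring. □

### 4.4 Comparison with the Tuple-by-Tuple Chase

Algorithm 2 of [14] applies the following rule. If $s$ and $t$ agree on $X$, the dependency $X\to A$ is in $\mathcal{FD}$, and $s.A$ is defined, then add $t[A:=s.A]$. When nothing more can be added, it keeps the maximal tuples. Call its output $D^\circ$.

According to [14, Lemma 3], $D^\circ=D^*$. This can fail for cyclic dependencies: in Figure 1, the tuple $a'b'$ is potentially true but is never generated. The inputs in Example 1 are unaffected, since they are already chased. We now show that the failure of the dichotomy does not depend on this discrepancy.

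Let $Q_0^\circ$ be the query SELECT $A_0$ WHERE $\bigwedge_{A\in U}(A=A)$. Under the conventions of [14], its condition says that no attribute is null.

**Proposition 2.** *Define repairs as the maximal conflict-free subsets of $D^\circ$. Then consistent query answering for $\mathcal{FD}_0$ and $Q_0^\circ$ is in P if and only if E = NE, and it is not coNP-hard unless P = NP.*

*Proof.* Let $t\in D^\circ$ have no nulls, and let $s\in D^\circ$ conflict with $t$. They agree on a key. So $s$ has no nulls either, since otherwise the rule would extend it. Moreover, the rule leads from $s$ to $t$ within $D^\circ$, changing one attribute at a time. Hence the component of $t$ in the conflict graph has no nulls and is connected by changes of one attribute.

Suppose that $r$, $r[A:=a]$ and $r[B:=b]$ are in this component, with $A\neq B$. One of the three pairwise disjoint keys avoids both $A$ and $B$. So the rule generates $r[B:=b][A:=a]$, which lies in the same component. It follows that the set of values that can be substituted in column $A$ is the same for all tuples of the component. The component is therefore the set of tuples of a box.

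Every witness lies in such a component. So the proof of Proposition 1 applies, with these components as the groups.

All rows of the table $D_n$ of Theorem 1 lie in one component, so $D_n^\circ=[U]=D_n^*$. The proof of Theorem 2 now carries over. □

## 5 Concluding Remarks

For acyclic dependencies without forks, the chase gives what was sought in [14]: exact consistent answers to independent queries in polynomial time, with no enumeration of repairs. For keys, it reduces the problem to questions about finitely many cardinalities, and these questions are as hard as first-order spectra. Hence, unless E = NE, the problems $\mathrm{CQA}(\mathcal{FD},Q)$ cannot all be classified as polynomial or coNP-complete.

Several questions remain. (1) The key set $\mathcal{FD}_0$ comes from a universal machine and is very large. How few keys suffice? (2) For dependencies other than keys, does the dichotomy fail under the weaker assumption P ≠ NP? (3) For acyclic dependencies with a fork, which individual queries are tractable? (4) Do similar phenomena occur for the repairs of [16]?

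## Appendix A. Proof of Lemma 1

Item 1 holds because the process has stabilized. Item 2 holds because $\sigma(A)$ grows only when $\sigma$ meets a box on the left-hand side of some $X\to A$.

For item 3, let $\mu$ satisfy $\Delta$. We claim that throughout the process, $a\in\sigma_t(A)$ implies $\mu(t)\subseteq\mu(a)$. This holds initially. Suppose that $X\to A$ is in $\mathcal{FD}$, that $\sigma_s$ and $\sigma_t$ share the tuple $x$ over $X$, and that $a\in\sigma_s(A)$. Then $\emptyset\neq\mu(s)\subseteq\mu(x)\cap\mu(a)$. Hence $\mu(t)\subseteq\mu(x)\subseteq\mu(a)$, which proves the claim. So every tuple of a final box is potentially true.

Conversely, number the rows of $D$. For an $A$-value $a$, let $\mu(a)$ be the set of numbers of the rows $t$ such that $a\in\sigma_t(A)$ at the end of the process. By item 1, $\mu$ satisfies $\Delta$. So every potentially true tuple is a sub-tuple of a tuple of a final box, and hence of a maximal box.

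Finally, suppose that a tuple of a final box $\sigma$ is a sub-tuple of a tuple of a final box $\tau$. Then the boxes meet on $sch(\sigma)$. If $\sigma(A)$ is a singleton, it is included in $\tau(A)$. If it is larger, it equals $\tau(A)$ by items 1 and 2. Thus $\sigma$ is included in $\tau$. Consequently the tuples of maximal boxes are maximal, and distinct maximal boxes share no tuple. □

## Appendix B. Proof of Lemma 2

**Step 1: a normal form.** A *flag system* consists of:

- a set $\mathbf X$ of variables;
- a set of *flags*, each flag $b$ having a *scope* $Z_b\subseteq\mathbf X$;
- a propositional formula $\psi$ over the flags;
- a set of *requirements* $(b,X)$, with $X\in Z_b$.

A *realization of size $n$* interprets each flag $b$ as a Boolean function on $[n]^{Z_b}$, subject to two conditions. First, $\psi$ holds at every point of $[n]^{\mathbf X}$. Second, for each requirement $(b,X)$ and each tuple over $Z_b\setminus\{X\}$, exactly one value of $X$ makes $b$ true.

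Write $\varphi$ in prenex form, with variables $x_1,\dots,x_k$ quantified in this order ($k\geq1$) and with matrix $\theta$. Let $\mathbf X$ consist of these variables and of new variables $z_1,\dots,z_p$, where $p$ is the largest arity in $\varphi$. We introduce three kinds of flags.

*Equality.* For distinct $u,v\in\mathbf X$, take a flag $e_{uv}=e_{vu}$ with scope $\{u,v\}$ and requirements $(e_{uv},u)$ and $(e_{uv},v)$. Let $e_{uu}$ stand for *true*. Include in $\psi$ all the conjuncts $e_{x_1u}\wedge e_{x_1v}\Rightarrow e_{uv}$.

In a realization, each $e_{uv}$ is the graph of a bijection. Permuting the values of one variable in all flags preserves realizations. So we may assume that every $e_{x_1u}$ is equality. The conjuncts then force each $e_{uv}$ to contain equality, and hence to be equality.

*Relations.* For a relation symbol $P$ of arity $r$, take a flag $b_P$ with scope $\{z_1,\dots,z_r\}$. For each atom $\alpha=P(x_{i_1},\dots,x_{i_r})$ of $\theta$, take a flag $b_\alpha$ with scope $\{x_1,\dots,x_k\}$, and include the conjunct
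$$\bigwedge_{l\le r}e_{z_lx_{i_l}}\Rightarrow(b_\alpha\Leftrightarrow b_P).$$
It says that $b_\alpha$ is the truth value of $\alpha$ when $P$ is interpreted by $b_P$.

*Quantifiers.* For each existential variable $x_i$, take a flag $s_i$ with scope $\{x_1,\dots,x_i\}$ and requirement $(s_i,x_i)$. Include the conjunct $\bigwedge_is_i\Rightarrow\theta'$, where $\theta'$ is $\theta$ with its atoms replaced by their flags. It says that the $s_i$ are the graphs of Skolem functions for $\varphi$.

This flag system has a realization of size $n$ if and only if $\varphi$ has a model of size $n$.

**Step 2: the specification.** The standard reduction from satisfiability to 3-colourability [10] gives, in polynomial time, a graph without isolated vertices that has the following properties.

- It contains a triangle $\top,\bot,*$, and one vertex for each flag, adjacent to $*$.
- Colour the triangle properly, and give each flag the colour of $\top$ or of $\bot$ according to a truth assignment. This extends to a proper 3-colouring if and only if the assignment satisfies $\psi$.

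Give each vertex $v$ a scope $Z_v$. The vertices of the triangle have empty scope, the flags keep their scopes, and all other vertices have scope $\mathbf X$.

The sources are the variables of $\mathbf X$, each of size $n$, and an attribute $M$ of size 4. Each vertex $v$ has an attribute $B_v$ of size 2. Each requirement has its own attributes $C$ and $C'$, of sizes $2n+2$ and $4n-2$. The dependencies are:

- (D1) $Z_v\,M\to B_v$, for each vertex $v$;
- (D2) $\mathbf X\,B_v\,B_w\to M$, for each edge $\{v,w\}$;
- (D3) $Z\,C\to X\,B_b\,B_\bot$ and $Z\,C'\to X\,B_b\,B_\top$, for each requirement $(b,X)$, where $Z=Z_b\setminus\{X\}$.

**From a solution to a realization.** Fix $\mathbf x\in[\mathbf X]$. On the four rows extending $\mathbf x$, each $B_v$ is a function of $M$. For an edge $\{v,w\}$, (D2) says that $(B_v,B_w)$ is a bijection from $[4]$ to $[2]^2$. So $B_v$ and $B_w$ each split $[4]$ into two pairs, and the two splittings differ.

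There are three such splittings, and we regard them as colours. Each $\mathbf x$ thus defines a proper 3-colouring. By (D1), the colour of $v$ depends only on $\mathbf x.Z_v$. In particular the colours of the triangle are constant. Declare a flag true when it has the colour of $\top$. Then the flags respect their scopes, and $\psi$ holds everywhere.

Consider a requirement $(b,X)$ and a tuple $z\in[Z]$. Let $j$ be the number of values of $X$ that make $b$ true at $z$. On the rows extending $z$, the values of $B_b$, $B_\bot$ and $B_\top$ depend only on $X$ and $M$, by (D1). For a fixed value of $X$, two of these attributes take together two values if their colours are equal, and four values otherwise. On these rows, therefore,
$$XB_bB_\bot\text{ takes }2n+2j\text{ values},\qquad XB_bB_\top\text{ takes }4n-2j\text{ values}.\tag{2}$$
By (D3), $2n+2j\le2n+2$ and $4n-2j\le4n-2$. Hence $j=1$, and the requirement is met.

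**From a realization to a solution.** Assign the three splittings to the triangle. For each $\mathbf x$, colour the flags according to their truth values, and extend this to a proper colouring. Put $B_v=0$ if the value of $M$ lies in the same pair as 0 in the splitting of $v$, and put $B_v=1$ otherwise. Then (D1) and (D2) hold.

For each requirement and each $z$, (2) holds with $j=1$. Let $C$ and $C'$ number the $2n+2$ and the $4n-2$ triples that occur. Then (D3) holds. □

## Appendix C. Proof of Lemma 3

Add attributes $H_1,\dots,H_q$ of size $q$. The game has two kinds of players.

- For each attribute $A$ of the specification that is not a source, a *builder* sees $V_0$, has target $A$, and has budget $n_A-1$.
- For each dependency $Z_j\to T_j$, a *checker* sees $Z_j$ and all $H_l$ with $l\neq j$. It has target $T_jH_j$ and budget 1.

Suppose that the specification has a solution. On seeing $s\in[V_0]$, the builder for $A$ guesses every value except the $A$-value of the row extending $s$. Checker $j$ guesses the $T_j$-value that the solution associates with the $Z_j$-value it sees, or an arbitrary value if there is none. It guesses $H_j$ so that $H_1+\dots+H_q\equiv j\pmod q$, as in the classical hat puzzle [5].

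If no builder is right, the assignment extends a row of the solution. Then every checker has the correct $T_j$-value, and one of them also has the correct $H_j$-value. So the strategy is winning.

Conversely, take a full winning strategy. Extend each $s\in[V_0]$ to a row $y_s$ by giving every other attribute of the specification the value that its builder does not guess. We show that these rows satisfy the dependencies.

Fix $s$. On each of the $q^q$ assignments extending $y_s$, no builder is right, so some checker is right. Checker $j$ has $q^{q-1}$ possible views of these assignments, with one guess for each view. It is therefore right on at most $q^{q-1}$ of them.

There are $q$ checkers, so each must attain this bound. Each of these guesses of checker $j$ is thus right on some assignment, and so has $T_j$-part $y_s.T_j$. In particular, $y_s.T_j$ is the $T_j$-part of the guess made on seeing $y_s.Z_j$ together with zeros on all $H_l$, $l\neq j$. Hence $y_s.T_j$ is a function of $y_s.Z_j$, as required. □

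## Appendix D. Proof of Lemma 4

Take a winning strategy for $\mathcal G'$. Set every $\hat A$ to 0. Give each $A^i_1$ a value that the first link player does not guess. Then give each $A^i_2$ a value that the second link player does not guess. With these values fixed, no link player is right, whatever the values on $V$. The guesses of the original players for these fixed values therefore form a winning strategy for $\mathcal G$.

Conversely, let $(R_i)$ be a full winning strategy for $\mathcal G$. In $\mathcal G'$, let each link player guess all values other than the one it sees. For an original player $i$, write $\gamma=(\gamma_A)_{A\in Y_i}$ for the values of the attributes $A^i_2$, and put
$$R'_i=\{(y,\gamma)\mid y\in[Y_i],\ y-\gamma\in R_i\}.$$
Here subtraction in column $A$ is modulo $n_A$. This is a full strategy.

**The strategy is winning.** If no link player is right, then $\hat A$, $A^i_1$ and $A^i_2$ have the same value, for all $i$ and all $A\in Y_i$. All original players then apply their old strategies to the same shifted assignment on $V$. So one of them is right.

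**The strategy is balanced.** Draw a random assignment as follows.

1. Choose independently and uniformly a value $y_A$ for each $A\in V$, a value for each $\hat A$, and a tuple $r_i\in R_i$ for each original player $i$.
2. Choose $A^i_2$ uniformly among the three elements of $[m_A]$ that are congruent to $y_A-r_i.A$ modulo $n_A$.
3. Choose $A^i_1$ uniformly among the values that differ from those of both $\hat A$ and $A^i_2$.

In step 3 there are $m_A-1$ or $m_A-2$ possible values, and $m_A\geq3$. In either case the choice can be made from an independent uniform element of a set of size $(m_A-1)(m_A-2)$. By (1), the whole experiment can thus be run on a sample space of $N_0$ equally likely outcomes. These outcomes give the list. It remains to check that, for each player, the projection of the random assignment is uniform on that player's set of guesses.

Consider an original player $i$. The tuple $y.Y_i$, the tuple $r_i$ and the choices of step 2 for $i$ together determine an element of $R'_i$, and this correspondence is a bijection. So the projection is uniform on $R'_i$.

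Consider now the link players for $i$ and $A$. The value of $A^i_2$ is uniform, because $y_A$ is uniform and independent of $r_i$. It is also independent of the value of $\hat A$. The distribution of $(\hat A,A^i_1,A^i_2)$ is therefore invariant under applying any permutation of $[m_A]$ to all three entries. In each of the pairs $(\hat A,A^i_1)$ and $(A^i_1,A^i_2)$, the two entries always differ. Hence each pair is uniform on the pairs of distinct values, which are exactly the guesses of the corresponding link player. □

## Appendix E. Proof of Lemma 5

Every attribute $A$ lies outside some key. A row whose only nonzero value is in column $A$ agrees with the zero row on that key. The final box of the zero row therefore contains every value of every attribute, and $D^*=[U]$ by Lemma 1. Note that two distinct tuples of $[U]$ conflict if and only if they agree on a key.

(1) Let $R$ be a repair in which every tuple has $A_0$-value 1. Put
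$$R_i=\{r.Y_i\mid r\in R\text{ and }r\text{ is zero on }J_i\}.$$
Distinct tuples of $R$ that are zero on $J_i$ and agree on $Z_i$ must differ on $W_i$, because $L_i$ is a key. So each element of $[Z_i]$ has at most $g_i$ extensions in $R_i$, and $(R_i)$ is a strategy.

Let $y\in[V]$, and extend it by zeros to a tuple $t\in[U]$. Then $t\notin R$. By maximality, $t$ agrees with some $r\in R$ on a key. This key is not one of the $L_i$, since $t$ and $r$ differ on $A_0$. So it is some $K_i$, and then $y.Y_i\in R_i$. Hence the strategy is winning.

(2) Let $(R_i)$ be a winning strategy, balanced by the list $y_1,\dots,y_N$. Extend each $y_k$ to a tuple $r_k\in[U]$ as follows.

- Its $A_0$-value is 1.
- For each $i$ and each element of $R_i$, the $N/\rho_i$ members of the list that project on this element receive the $N/\rho_i$ distinct values in $[J_i]$.
- For each $i$ and each $z\in[Z_i]$, number the guesses on $z$ by the elements of $[g_i]$. The $W_i$-value of $r_k$ is the number of the guess $y_k.Y_i$.

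By construction, $k\mapsto r_k.K_i$ is a bijection onto $R_i\times[J_i]$. Moreover, $r_k.L_i$ determines $r_k.K_i$. So no two of the tuples $r_k$ agree on a key, and $R=\{r_1,\dots,r_N\}$ is conflict-free.

Let $t\in[U]\setminus R$. Since the strategy is winning, $t.Y_i\in R_i$ for some $i$. Then $t.K_i\in R_i\times[J_i]$. So $t$ agrees on $K_i$ with some $r_k$, and conflicts with it. Hence $R$ is a repair, and it avoids the $A_0$-value 0. □
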